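# Sharp bounds on false entries of ℓ₁₋₂-minimization under cumulative coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper counts the false nonzero entries produced by $\ell_1-\alpha\ell_2$ minimization, $0\le\alpha\le1$, with residual tolerance $\epsilon$. The signal is $s$-sparse, the noise has norm at most $\theta\epsilon$ with $\theta<1$, and the matrix has unit columns and cumulative coherence $\mu_1(2s-1)\le t<1$. For $\theta<4(1-t)/(4-3t)$, we determine the limit, as $s\to\infty$, of the worst-case number of false entries divided by $s$. Without noise, the limit is $\max\{0,2-1/t\}$. Above the threshold and for large $s$, we construct examples of every dimension $n>s$ in which no solution has a zero entry. For the two recovery conditions of Xie, Liang, Zhang and Xie, the corresponding large-$s$ thresholds are $1/\sqrt2$ and $(32-4\sqrt2)/31$.

**Keywords:** $\ell_{1-2}$-minimization, Cumulative coherence, False entries, Sharp threshold

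## 1 Introduction

Compressed sensing seeks an $s$-sparse signal $x\in\mathbb R^n$ from measurements $y\approx Ax$. Since $\ell_0$-minimization is intractable in general, one minimizes a substitute for sparsity. We consider the model

$$\min_{z\in\mathbb R^n}F_\alpha(z):=\|z\|_1-\alpha\|z\|_2\qquad\text{subject to}\qquad\|y-Az\|_2\le\epsilon,\tag{1}$$

where $0\le\alpha\le1$. It is $\ell_{1-2}$-minimization for $\alpha=1$ and $\ell_1$-minimization for $\alpha=0$.

Recovery guarantees for such models use restricted isometries [11], null space properties [8], restricted eigenvalues [6] or cumulative coherence [7, 10]. For $\alpha=1$, Xie, Liang, Zhang and Xie [10] bound the $\ell_2$ error of a solution $\bar x$ under either of the conditions

$$(\sqrt s-1)\mu_1(s-1)+(\sqrt s+\sqrt2-1)\mu_1(2s-1)<\sqrt s-1,\tag{2}$$

$$\mu_1(2s-1)<\frac{(\sqrt2-1)(\sqrt s-1)}{\sqrt s+3-2\sqrt2}.\tag{3}$$

We write strict inequalities so that their constants are finite. An $\ell_2$ bound does not say that $\bar x$ is sparse. We ask how far these conclusions can be strengthened to bound the number of *false entries*, that is, the indices in $\operatorname{supp}\bar x\setminus\operatorname{supp}x$.

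The closest earlier results concern $\ell_1$. Donoho, Elad and Temlyakov [2] and Tropp [9] exclude false entries when the tolerance is large enough compared with the noise. They assume a mutual coherence bound or the exact recovery condition, which can fail when $\mu_1(2s-1)<1$. The size of the Lasso support is bounded in [1, 3, 4, 12] under eigenvalue or restricted isometry assumptions, with constants that are not shown to be optimal. For $\ell_{1-2}$, the support of a local minimizer is bounded in [11] by the rank of $A$.

We give matching upper and lower bounds. Theorems 1 and 2 treat up to $s$ false entries for each $s\ge3$, apart from equality cases. They cover stationary points at any tolerance, and $\ell_{1-2}$ solutions that converge to the signal. Theorem 3 determines the worst case for solutions at any tolerance as $s\to\infty$. Theorem 4 finds, for large $s$, the noise levels up to which (2) and (3) force $O(s)$ nonzero entries.

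Section 2 contains the lemmas and examples, Section 3 proves the theorems, and Section 4 concludes.

**Notations:** The columns $A_i$ of $A$ always have unit norm, and $G=A^\top A$. Fix $0\le\theta<1$ and put

$$\nu=\theta/\sqrt{1-\theta^2}.$$

An *instance* is a tuple $(A,x,y,\epsilon)$, of any dimensions, with $\|x\|_0\le s$, $\epsilon>0$ and $\|y-Ax\|_2\le\theta\epsilon$. A *solution* is a global minimizer of (1). Given $t$, we write $\delta=1-t$. Also, $c_+=\max\{c,0\}$, and $\mathbf 1_T$ is the indicator vector of $T$. Vector inequalities are entrywise on the indicated set. We assume $s\ge3$.

## 2 Preliminary

**Definition 1** (see [7]) *The cumulative coherence of $A$ is*

$$\mu_1(k)=\max_i\ \max_{|J|\le k,\ i\notin J}\ \sum_{j\in J}|G_{ij}|.$$

The ratio $\mu_1(k)/k$ is nonincreasing. Moreover, $\sum_{j\ne i}\pi_j|G_{ij}|\le\mu_1(k)$ whenever $0\le\pi_j\le1$ and $\sum_{j\ne i}\pi_j\le k$.

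**Definition 2** *A vector $\bar x\ne0$ is stationary if $\|y-A\bar x\|_2=\epsilon$ and, for some $\lambda>0$,*

$$\lambda A^\top(y-A\bar x)\in\partial\|\bar x\|_1-\alpha\bar x/\|\bar x\|_2.$$

The first lemma is the usual optimality condition; compare [11].

**Lemma 1** *Every local minimizer of (1) with at least two nonzero entries is stationary.*

*Proof:* The convex function $f(z)=\|z\|_1-\alpha\langle\bar x,z\rangle/\|\bar x\|_2$ majorizes $F_\alpha$ and agrees with it at $\bar x$. So $\bar x$ minimizes $f$ on the feasible set. Since $x$ is strictly feasible, a Lagrange multiplier exists. It is positive because $f(\bar x)>0=f(0)$. □

In Lemmas 2–5, $\bar x$ is a stationary point, $T$ is its set of false entries, and $S=\operatorname{supp}x$. If $|S|<s$, replace $A$ by $A\oplus I_{s-|S|}$, extend all vectors by zeros, and add the new indices to $S$. This preserves $\mu_1$ and stationarity, so we may assume $|S|=s$.

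Put $p=\lambda(y-A\bar x)$ and $w=A^\top p$. After changing the signs of columns and of the corresponding entries, we have $0\le w\le1$ and $\bar x_T>0$. On the support of $\bar x$ we have $w_i=1-\alpha|\bar x_i|/\|\bar x\|_2$. Hence

$$\sum_{j\in J}(1-w_j)\le\alpha\sqrt{|J|}\qquad(J\subset T).\tag{4}$$

Let $\sigma>0$ be any upper bound for $\sum_{i\in S}w_i$, for example $\sigma=s$. Put $\gamma_j=\sum_{i\in S}|G_{ij}|$ for $j\in T$.

For $J\subset T$, define the closed convex cone

$$C(J)=\{Af:\ \operatorname{supp}f\subset S\cup J,\ f_J\le0\}.$$

Since $\lambda A(x-\bar x)\in C(T)$,

$$\operatorname{dist}(p,C(T))\le\lambda\|y-Ax\|_2\le\theta\|p\|_2.\tag{5}$$

Write $T_u=T\cap\operatorname{supp}u$. Call $u$ *balanced* if it is supported in $S\cup T$, $u_T\le0$, and $Gu=w$ on $S\cup T_u$. The projection of $p$ onto any $C(J)$ has the form $Au$ with $u$ balanced and $T_u\subset J$.

The next lemma is the main estimate. Its first part resembles the volume bound for $\ell_1$-regularized PageRank [5]. Its second part uses a nonlinear test function.

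**Lemma 2** *Let $q\ge1$ be an integer and $\mu_1(s+q-1)\le t<1$. Let $u$ be balanced, and put $g=Gu$ and $P=\|Au\|_2^2$. Suppose that $\pi\in[0,1]^T$ equals $1$ on $T_u$ and $\sum_j\pi_j\le q$. Then*

$$\delta P+\sum_{j\in T}\pi_jg_j\le\sigma,\tag{6}$$

$$\sum_{j\in T}\pi_jg_j\le\sigma(1-d)^2+\frac{d^2}{\delta}\sum_{j\in T}\pi_j\gamma_j\qquad(0<d\le1).\tag{7}$$

*Proof:* Let $U=|u|$ and $M=|G-I|$, taken entrywise. We have

$$0\le w_i+(MU)_i-U_i\quad(i\in S),\qquad g_j\le(MU)_j-U_j\quad(j\in T).$$

Let $\psi:[0,\infty)\to[0,1]$ be nondecreasing. Define $\chi_i=\psi(U_i)$ on $S$, $\chi=\pi$ on $T$, and $\chi=0$ elsewhere. Summing the inequalities with weights $\chi$ and using the symmetry of $M$ gives

$$\sum_T\pi_jg_j\le\sum_S\chi_iw_i+\sum_lU_l\big((M\chi)_l-\chi_l\big).$$

The terms with $l\in T_u$ are nonpositive, because $(M\chi)_l\le t$ and $\chi_l=1$. For $l\in S$, put $m_l=\sum_{j\in T}\pi_jM_{lj}$. Since $\sum_{i\in S}M_{li}\le t-m_l$,

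$$(M\chi)_l-\chi_l\le\sum_{i\in S}M_{li}(\chi_i-\chi_l)+(1-\chi_l)m_l-\delta\chi_l.$$

By monotonicity of $\psi$,

$$\sum_{l,i\in S}U_lM_{li}(\chi_i-\chi_l)=-\tfrac12\sum_{l,i\in S}M_{li}(U_i-U_l)(\chi_i-\chi_l)\le0.$$

Therefore

$$\sum_T\pi_jg_j\le\sum_{i\in S}\big[\chi_i(w_i-\delta U_i)+(1-\chi_i)U_im_i\big].$$

Taking $\psi\equiv1$ proves (6), since $P=\langle u,w\rangle\le\sum_SU_i$.

For (7), put $c=d^2/\delta$ and take $\psi(\xi)=(1-c/\xi)_+$, with $\psi(0)=0$. Then $(1-\chi_i)U_i\le c$. For $\xi>c$,

$$(1-c/\xi)(1-\delta\xi)=1+d^2-c/\xi-\delta\xi\le(1-d)^2.$$

As $w_i\le1$, it follows that $\chi_i(w_i-\delta U_i)\le w_i\chi_i(1-\delta U_i)\le w_i(1-d)^2$. Finally, $\sum_Sm_i=\sum_T\pi_j\gamma_j$. □

If $|T_u|\le q$, the choice $\pi=\mathbf 1_{T_u}$ in (6) gives

$$P\le\sigma/\delta.\tag{8}$$

For a nonempty $J\subset T$, let $v,\varphi,\bar w,\bar\gamma$ denote the averages of $A_j,g_j,w_j,\gamma_j$ over $J$. Suppose $J\supset T_u$ and $|J|=q$, and put $\tau=q/\sigma$. Taking $\pi=\mathbf 1_J$ and $d=\delta/(\delta+\tau\bar\gamma)$ in (7) gives

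$$\varphi\le\frac{\bar\gamma}{\delta+\tau\bar\gamma}\le\frac t{\delta+\tau t}.\tag{9}$$

We now add one index at a time, in the spirit of the continuity argument in [12].

**Lemma 3** *Let $\mu_1(s+q-1)\le t<1$. Suppose that $w$ has average at least $\omega$ on every $q$-element subset of $T$, and that $\omega(\delta+tq/\sigma)>t$. Then the projection of $p$ onto $C(T)$ is $Au$ for a balanced $u$ with $|T_u|<q$.*

*Proof:* No balanced vector has $|T_u|=q$, since $J=T_u$ would give $\varphi\ge\omega$, contrary to (9). Among the projections onto the cones $C(J)$ with $|J|<q$, choose one nearest to $p$, say $Au$.

Suppose $(Gu)_j>w_j$ for some $j\in T$. Then the projection $Au'$ onto $C(T_u\cup\{j\})$ is strictly nearer. We have $|T_{u'}|\le q$, hence $|T_{u'}|<q$, which contradicts the choice of $u$.

Thus $Gu\le w$ on $T$, and $Gu=w$ on $S\cup T_u$. These are the optimality conditions for the projection onto $C(T)$. □

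**Lemma 4** *Let $Au$ be the projection of $p$ onto $C(T)$. Then $P\ge(1-\theta^2)\|p\|_2^2$, and for every nonempty $J\subset T$,*

$$(\bar w-\varphi)^2\le\nu^2\big(\|v\|_2^2P-\varphi^2\big).\tag{10}$$

*Proof:* The vector $z=p-Au$ is orthogonal to $Au$. So (5) gives the first claim and $\|z\|_2^2\le\nu^2P$. Since $\varphi=\langle v,Au\rangle$ and $\bar w=\langle v,p\rangle$, we have $\bar w-\varphi=\langle v-\varphi Au/P,z\rangle$. Apply the Cauchy–Schwarz inequality. □

For $0<t<1$ and $\tau>0$, define the continuous function

$$\Gamma_\omega(\tau)=\min_{0\le\gamma\le t}\frac{\omega a-\gamma}{\sqrt{ab-\gamma^2}},\qquad a=\delta+\tau\gamma,\quad b=\frac{1+t-\gamma}{\tau}.\tag{11}$$

The denominator is positive, since $ab\ge\delta/\tau+\gamma$.

**Lemma 5** *Let $\mu_1(2s-1)\le t<1$ and $1\le r\le\min\{s,|T|\}$. If $w$ has average at least $\omega$ on every $r$-element subset of $T$, then $\nu\ge\Gamma_\omega(r/\sigma)$.*

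*Proof:* Put $\tau=r/\sigma$. We may assume $\Gamma_\omega(\tau)>0$. Taking $\gamma=t$ in (11) shows that Lemma 3 applies with $q=r$. Choose $J$ with $T_u\subset J\subset T$ and $|J|=r$. For $j\in J$ we have $\sum_{l\in J\setminus\{j\}}|G_{jl}|\le t-\gamma_j$, so

$$\sigma\|v\|_2^2\le(1+t-\bar\gamma)/\tau.$$

Suppose $\varphi\ge0$. By (9), there is $\gamma\in[0,\bar\gamma]$ with $\varphi=\gamma/a$, where $a,b$ are as in (11). Then $\sigma\|v\|_2^2\le b$, and (6) gives $P\le\sigma(1-\tau\varphi)/\delta=\sigma/a$. Hence (10) yields

$$\omega-\gamma/a\le\nu\sqrt{b/a-\gamma^2/a^2}.$$

If $\varphi<0$, then (8) and (10) give the same inequality with $\gamma=0$. □

We turn to the examples. Let $K,T$ be disjoint sets of sizes $k,r$. Let $G$ have unit diagonal, and off-diagonal entries $-c_1$ within $K$, $c_2$ between $K$ and $T$, and $c_3$ within $T$. Here $c_1,c_2\ge0$ and $0\le c_3<1$. Put

$$a=1-(k-1)c_1,\qquad\gamma=kc_2,\qquad b=\frac kr\big(1+(r-1)c_3\big).\tag{12}$$

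**Lemma 6** *Suppose $ab>\gamma^2$ and $\nu>(\omega a-\gamma)/\sqrt{ab-\gamma^2}$.*

*(i) If $k=s$ and $\omega=1-\alpha/\sqrt r$, some instance with $A=G^{1/2}$ has a stationary point with exactly $r$ false entries.*

*(ii) If $k=s-1$ and $\omega=1$, let $A=G^{1/2}\oplus(1)$. There is $x$ with $\|x\|_0=s$ such that, for every small $\epsilon>0$, some instance $(A,x,y,\epsilon)$ has the following property. Every solution is $x+O(\epsilon)$ and has all $s+r$ entries nonzero.*

*Proof:* On zero-sum vectors supported in $K$ or in $T$, the matrix $G$ acts as $1+c_1$ or $1-c_3$. In the basis $\mathbf 1_K/k,\mathbf 1_T/r$ of the remaining subspace, its quadratic form is $\frac1k\begin{pmatrix}a&\gamma\\\gamma&b\end{pmatrix}$. So $G$ is positive definite.

Let $S$ be the complement of $T$. Given $w$, put $p=A^{-1}w$. Call $w$ *good* if

$$(A^{-2}w)_T<0\qquad\text{or}\qquad\operatorname{dist}\big(p,\operatorname{span}\{A_i:i\in S\}\big)<\theta\|p\|_2.$$

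This is an open condition. It gives a vector $h$ with $h_T<0$ and $\|p-Ah\|_2\le\theta\|p\|_2$. In the first case take $h=A^{-2}w$. In the second, subtract a small multiple of $\mathbf 1_T$ from the coefficients of the projection of $p$.

For $A=G^{1/2}$ and $w=\mathbf 1_K+\omega\mathbf 1_T$, solving the $2\times2$ system gives

$$(G^{-1}w)_j=\frac{k(\omega a-\gamma)}{r(ab-\gamma^2)}\quad(j\in T),\qquad\|p\|_2^2=\frac ka\Big(1+\frac{(\omega a-\gamma)^2}{ab-\gamma^2}\Big).$$

The projection of $p$ onto the span of the columns in $K$ has squared norm $k/a$. Thus $w$ is good, and the resulting $h$ is constant on $T$.

(i) Take $x=h_S$ and $\bar x=-h_T$, extended by zeros. Put $y=A\bar x+p$ and $\epsilon=\|p\|_2$. Then $y-Ax=p-Ah$, and Definition 2 holds with $\lambda=1$.

(ii) Appending an orthogonal coordinate preserves goodness, whatever the new entry of $w$. Let $x$ equal $1$ on $K$, $0$ on $T$, and $L$ on the new coordinate. Put $w=\mathbf 1-\alpha x/\|x\|_2$. As $L\to\infty$, this tends to the good vector $(\mathbf 1_{K\cup T},1-\alpha)$. Fix $L>0$ for which $w$ is good, and take the corresponding $p$ and $h$.

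Put $e=p-Ah$, $\rho=\epsilon/\|p\|_2$ and $y=Ax+\rho e$. The feasible points are $x+\rho f$, where $f$ lies in the fixed compact set $\|e-Af\|_2\le\|p\|_2$. Uniformly on this set, as $\rho\to0$,

$$\frac{F_\alpha(x+\rho f)-F_\alpha(x)}\rho\longrightarrow\ell(f):=\sum_{i\in S}w_if_i+\|f_T\|_1.$$

Moreover,

$$\ell(f)\ge\langle w,f\rangle=\langle p,e\rangle-\langle p,e-Af\rangle\ge\langle p,e\rangle-\|p\|_2^2.$$

Equality holds throughout exactly when $f=-h$. Hence all solutions have the form $x+\rho(-h+o(1))$. The claim follows from $x_S>0$ and $h_T<0$. □

We use two families of such matrices. Both satisfy $\mu_1(2s-1)\le t$.

**Family I.** For $2\le r\le k$, $\tau=r/k$ and $0\le\gamma\le t$, take

$$c_1=\frac{t-\tau\gamma}{k-1},\qquad c_2=\frac\gamma k,\qquad c_3=\frac{t-\gamma}{r-1}.$$

Every off-diagonal absolute row sum is $t$, and (12) agrees with (11).

**Family II.** For $k=s-1$, $r\ge1$ and $0\le\xi\le t/2$, take

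$$c_1=\frac{t-\xi}{s-2},\qquad c_2=\frac{\xi}{s+1},\qquad c_3=\frac t{2s-1}.$$

The coherence bound follows from $c_2\le\min\{c_1,c_3\}$ and $(s-2)c_1+(s+1)c_2=t$. As $s\to\infty$, we have $a=\delta+\xi$, $\gamma\to\xi$, and $b\ge kc_3\to t/2$. So $ab>\gamma^2$ for large $s$ and all $r$. If $r/s\to\tau>0$, then $b\to1/\tau+t/2$.

These examples are square, but the same counts occur with $m\ll n$. Take a direct sum with a wide matrix of sufficiently small coherence, and extend $x,y$ by zeros. Stationary points remain stationary. In part (ii), solutions vanish on the new block, because $F_\alpha(z,z')>F_\alpha(z,0)$ whenever $z,z'\ne0$.

## 3 Main result

The first theorem gives the noise level at which $r\le s$ false entries become possible.

**Theorem 1** *Let $0<t<1$, and consider instances with $\mu_1(2s-1)\le t$.*

*(i) Let $2\le r\le s$ and $\omega=1-\alpha/\sqrt r$. If $\nu<\Gamma_\omega(r/s)$, every stationary point and every solution has fewer than $r$ false entries. If $\nu>\Gamma_\omega(r/s)$, some instance has a stationary point with $r$ false entries.*

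*(ii) Let $\alpha=1$ and $2\le r\le s-1$. Suppose $\nu<\Gamma_1(r/(s-1))$. For fixed $A$ and $x\ne0$, solutions of instances $(A,x,y_l,\epsilon_l)$ that converge to $x$ eventually have fewer than $r$ false entries. If $\nu>\Gamma_1(r/(s-1))$, there are $A$, $x$ and such a sequence of instances in which every solution has $r$ false entries.*

*Proof:* (i) The upper bound follows from Lemma 1, (4), and Lemma 5 with $\sigma=s$. For the example, apply Lemma 6(i) to Family I with $k=s$ and the minimizing $\gamma$ in (11).

(ii) Suppose that infinitely many of the solutions have at least $r$ false entries. They are stationary. Along them, $\min_Tw_j\to1$ and

$$\sum_{i\in S}w_i\longrightarrow\|x\|_0-\frac{\|x\|_1}{\|x\|_2}\le s-1.$$

Thus Lemma 5 applies with $\sigma=s-1+\eta$ and $\omega=1-\eta$, for every small $\eta>0$. By continuity, $\nu\ge\Gamma_1(r/(s-1))$. For the example, apply Lemma 6(ii) to Family I with $k=s-1$. □

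The numerator in (11) is affine in $\gamma$ and positive at $\gamma=0$. So $\Gamma_\omega(\tau)$ has the sign of $\omega(\delta+\tau t)-t$, which gives the following consequence.

**Theorem 2** *Let $\theta=0$, so that $y=Ax$. In the setting of Theorem 1(i), $r$ false entries are impossible if*

$$\Big(1-\frac\alpha{\sqrt r}\Big)\Big(1-t+\frac{tr}s\Big)>t,$$

*and occur at a stationary point of some instance if the reverse strict inequality holds. In the setting of Theorem 1(ii), they are eventually impossible if $r>(2-1/t)(s-1)$, and can occur if $r<(2-1/t)(s-1)$.*

For $\alpha=0$, stationary points are solutions, and the threshold is $r=(2-1/t)s$. Thus, for solutions converging to the signal, subtracting the $\ell_2$ norm replaces $s$ by exactly $s-1$. Stationary points of $\ell_{1-2}$ can do worse. At $t=1/2$ their threshold is $r(\sqrt r-1)=s$, so their worst case is $(1+o(1))s^{2/3}$ false entries.

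Can the number of false entries be controlled when it exceeds $s$? To answer this, extend $\Gamma_1$ as follows:

$$\Gamma(\tau)=\begin{cases}\Gamma_1(\tau),&0<\tau\le1,\\ \delta/\sqrt{H(\tau)},&\tau\ge1,\end{cases}\qquad H(\tau)=\max_{0\le\xi\le t/2}\Big[(\delta+\xi)\Big(\frac1\tau+\frac t2\Big)-\xi^2\Big].$$

Also put

$$\tau_0=\Big(2-\frac1t\Big)_+,\qquad\theta_c(t)=\frac{4(1-t)}{4-3t}.$$

**Lemma 7** *The function $\Gamma$ is continuous, and is negative on $(0,\tau_0)$. On $(\tau_0,\infty)$ it increases strictly from $0$ to $\theta_c/\sqrt{1-\theta_c^2}$.*

*Proof:* At $\tau=1$, both extrema are attained at $t/2$, and the two formulas agree. The sign of $\Gamma_1$ was found above.

On $(\tau_0,1]$, each numerator in (11) is positive and nondecreasing in $\tau$. The squared denominator $(\delta/\tau+\gamma)(1+t-\gamma)-\gamma^2$ decreases strictly. The limit at $\tau_0$ is zero: take $\gamma=t$ if $\tau_0>0$, and $\gamma=0$ otherwise.

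Finally, $H$ decreases strictly to $\delta t/2+t^2/16=\delta^2(\theta_c^{-2}-1)$. □

For $0<\theta<\theta_c$, let $\tau(t,\theta)$ be the unique solution of $\Gamma(\tau)=\nu$. Put $\tau(t,0)=\tau_0$. The maximum defining $H$ is attained at $\xi=\frac12\min\{t,1/\tau+t/2\}$, which gives

$$\frac1{\tau(t,\theta)}=\begin{cases}\dfrac{2\delta^2}{(2-t)\theta^2}-\delta,&\dfrac{\sqrt2\,\delta}{2-t}\le\theta\le\dfrac{2\delta}{2-t},\\[3mm]2\delta\Big(\dfrac1\theta-\dfrac1{\theta_c}\Big),&\dfrac{2\delta}{2-t}\le\theta<\theta_c.\end{cases}$$

**Theorem 3** *Fix $0\le\alpha\le1$, $0<t<1$ and $0\le\theta<1$. Let $N(s)$ be the supremum of the number of false entries of a solution, over all instances with $\mu_1(2s-1)\le t$.*

*(i) If $\theta<\theta_c(t)$, then*

$$\lim_{s\to\infty}N(s)/s=\tau(t,\theta).$$

*The same limit holds with stationary points in place of solutions.*

*(ii) If $\theta>\theta_c(t)$, then for all large $s$ and every $n>s$, there is such an instance in dimension $n$ in which every solution has $n$ nonzero entries.*

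*Proof:* **Examples.** Let $0<\tau<\tau(t,\theta)$ with $\tau\ne1$, so that $\nu>\Gamma(\tau)$. Take $k=s-1$ and $r=\lfloor\tau s\rfloor$. Use Family I if $\tau<1$ and Family II if $\tau>1$, with the parameter that attains $\Gamma(\tau)$. Lemma 6(ii) applies for large $s$, which proves the lower bound in (i).

For (ii), use Family II with $\xi=t/4$. Uniformly in $r\ge1$,

$$\frac{a-\gamma}{\sqrt{ab-\gamma^2}}\le\frac{\delta}{\sqrt{\delta t/2+t^2/16}}+o(1).$$

This is less than $\nu$ for large $s$, so Lemma 6(ii) applies with $r=n-s$.

**Upper bound.** Fix $\tau>0$ with $\tau\ne1$. Suppose that, along a sequence $s\to\infty$, there are stationary points with $|T|\ge r:=\lceil\tau s\rceil$. By Lemmas 1 and 7, it suffices to show $\nu\ge\Gamma(\tau)$. For $\tau<1$ this follows from Theorem 1(i) and continuity. So let $\tau>1$, and take $\sigma=s$.

*Step 1: averaging over $r$ false entries.* Since $\delta+t^2-t=\delta^2>0$, Lemma 3 applies for large $s$ with $q=\lceil ts\rceil$ and $\omega=1-1/\sqrt q$. The projection onto $C(T)$ is therefore $Au$ with $r_0:=|T_u|<ts$. Choose $J$ with $T_u\subset J\subset T$ and $|J|=r$.

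Let $\pi$ equal $1$ on $T_u$ and $0$ outside $J$. On $J\setminus T_u$, let it equal

$$\pi_*=\frac{s-r_0}{r-r_0}\in\Big[\frac{\delta s}r,1\Big].$$

Then $\sum\pi_j=s$. Apply Lemma 2 with $q=s$ and $d=\delta/(1-t/2)$. Both conclusions have the form $\sum\pi_je_j\le0$, where respectively

$$e_j=g_j-1+\delta P/s\qquad\text{and}\qquad e_j=g_j-(1-d)^2-d^2\gamma_j/\delta.$$

In both cases $e_j\ge w_j-1$ on $T_u$. For the second, use $\gamma_j\le t$ and $d\le2\delta$, which give $(1-d)^2+d^2\gamma_j/\delta\le1-2d+d^2/\delta\le1$. By (4),

$$\pi_*\sum_Je_j=\sum_J\pi_je_j-(1-\pi_*)\sum_{T_u}e_j\le\sqrt s.$$

So the average of $e_j$ over $J$ is at most $1/(\delta\sqrt s)$. Since $(1-d)^2+d^2t/(2\delta)=1-d$, we obtain

$$\frac{\delta P}s\le1-\varphi+o(1),\qquad\frac t2-\bar\gamma\le\frac\delta{d^2}(1-\varphi-d)+o(1).\tag{13}$$

*Step 2: the norm of $v$.* Let $0\le\kappa\le1$ satisfy $(2-\kappa)s-1\le r$. In row $j\in J$, put weight $\kappa$ on $S$ and weight $((2-\kappa)s-1)/r$ on $J\setminus\{j\}$. The total weight is at most $2s-1$, so the weighted absolute row sum is at most $t$. Summing over $j$ gives

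$$s\|v\|_2^2\le\frac sr+\frac{s(t-\kappa\bar\gamma)}{(2-\kappa)s-1}.\tag{14}$$

Put

$$b_0=\frac1\tau+\frac t2,\qquad\eta=\frac{(b_0-t)_+}{1-t/2}\in[0,1],\qquad\kappa=\frac{2\eta}{1+\eta}.$$

We have $\tau(1+\eta)\ge(1+\delta\tau)/(1-t/2)\ge2$. Hence $2-\kappa=2/(1+\eta)\le\tau$, and (14) applies. It gives

$$s\|v\|_2^2\le b_0+\eta(t/2-\bar\gamma)+o(1).\tag{15}$$

*Step 3: the limit.* By (8), (15) and $\varphi^2\le\|v\|_2^2P$, we may pass to a subsequence on which $s\|v\|_2^2\to\beta$, $P/s\to\Pi$ and $1-\varphi\to D$. Also $\bar w\to1$ by (4). From (10), (13) and (15),

$$\delta\Pi\le D,\qquad\beta\le b_0+\frac{\eta\delta}{d^2}(D-d),\qquad D^2\le\nu^2\big(\beta\Pi-(1-D)^2\big).$$

If $D=0$, then $\Pi=0$, contrary to $(1-D)^2\le\beta\Pi$. Thus $D>0$, and so $\nu>0$. Write $1/D=1+\xi/\delta$ with $\xi\in\mathbb R$. The three inequalities yield

$$\frac{\delta^2}{\nu^2}\le(\delta+\xi)\beta-\xi^2\le(\delta+\xi)b_0-\xi^2+(b_0-t)_+\Big(\frac t2-\xi\Big).$$

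The right side is a concave quadratic in $\xi$, maximized at $\xi=\frac12\min\{b_0,t\}$. Its last term vanishes there, so its maximum is $H(\tau)$. Hence $\nu\ge\Gamma(\tau)$. □

We can now locate the thresholds for the two conditions of [10].

**Theorem 4** *Fix $0\le\alpha\le1$. Consider either the instances satisfying (2), with $\theta_*=1/\sqrt2$, or those satisfying (3), with $\theta_*=(32-4\sqrt2)/31\approx0.8498$.*

*(i) If $\theta<\theta_*$, there are $C$ and $s_0$, independent of the dimensions, such that every solution has at most $Cs$ nonzero entries when $s\ge s_0$.*

*(ii) If $\theta_*<\theta<1$, then for all large $s$ and every $n>s$, there is such an instance in dimension $n$ in which every solution has $n$ nonzero entries.*

*Proof:* The right side of (3) is less than $\sqrt2-1$ and tends to it. Since $\theta_c$ is continuous and $\theta_c(\sqrt2-1)=(32-4\sqrt2)/31$, both claims for (3) follow from Theorem 3. It remains to treat (2).

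(ii) Here $\nu>1$, so we can choose $t<2/3$ with $\nu^2>2\delta/t$. Take Family II with $\xi=t/2$. Its off-diagonal entries have modulus at most $t/(2s-4)$, so $\mu_1(s-1)\le t/2+o(1)$. Since $3t/2<1$, condition (2) holds for large $s$. Uniformly in $r$,

$$\frac{(a-\gamma)^2}{ab-\gamma^2}\le\frac{2\delta}t+o(1).$$

Lemma 6(ii) therefore applies.

(i) If the claim fails, there are stationary points with $s\to\infty$ and $|T|/s\to\infty$. Pass to a subsequence on which $\mu_1(s-1)\to t_1$ and $\mu_1(2s-1)\to t_2$. Then $t_1+t_2\le1$. Let $P$ be the squared norm of the projection of $p$ onto $C(T)$. We show that $P/s$ is bounded and

$$t_2\limsup P/s\le1.\tag{16}$$

If $t_2\le1/2$, apply Lemma 3 and (8) with $q=\sigma=s$, $\omega=1-1/\sqrt s$ and $t=\mu_1(2s-1)$. They give $\limsup P/s\le1/(1-t_2)$, which implies (16).

If $t_2>1/2$, then $t_1<1/2$. Fix an integer $q$ such that $\omega=1-1/\sqrt q$ satisfies $\omega(1-t_1)>t_1$. Since $\mu_1(k)/k$ is nonincreasing, $\mu_1(s+q-1)\to t_1$. Lemma 3 and (8), with $\sigma=s$ and $t=\mu_1(s+q-1)$, give $\limsup P/s\le1/(1-t_1)\le1/t_2$. This proves (16).

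Now take $J=T$. By (14) with $\kappa=0$, we have $\limsup s\|v\|_2^2\le t_2/2$. By (4), $\langle v,p\rangle\to1$. Lemma 4 gives

$$(1-\theta^2)\langle v,p\rangle^2\le\|v\|_2^2P\le\tfrac12+o(1).$$

Thus $\theta^2\ge1/2$, a contradiction. □

## 4 Conclusion

For exactly $s$-sparse signals and large $s$, the stable recovery theorems of [10] can be strengthened to guarantee an $O(s)$-sparse solution. This holds when the ratio of noise to tolerance is bounded by a constant below $1/\sqrt2$ under (2), or below $(32-4\sqrt2)/31$ under (3). Neither constant can be increased. Under $\mu_1(2s-1)\le t<1$, the threshold is $4(1-t)/(4-3t)$, and below it the worst case has $(\tau(t,\theta)+o(1))s$ false entries.

We have not settled the equality cases, or the exact count at finite $s$ for $\ell_{1-2}$ solutions with arbitrary tolerance.

## References

[1] P.J. Bickel, Y. Ritov, A.B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. Annals of Statistics, 2009, 37(4):1705-1732.

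[2] D.L. Donoho, M. Elad, V.N. Temlyakov. Stable recovery of sparse overcomplete representations in the presence of noise. IEEE Transactions on Information Theory, 2006, 52(1):6-18.

[3] S. Foucart. The sparsity of LASSO-type minimizers. arXiv:2209.04986, 2022.

[4] S. Foucart, E. Tadmor, M. Zhong. On the sparsity of LASSO minimizers in sparse data recovery. arXiv:2004.04348, 2020.

[5] K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng, M.W. Mahoney. Variational perspective on local graph clustering. Mathematical Programming, 2019, 174:553-573.

[6] Y. Hu, H. Wang, X. Yang. $\ell_{1-2}$ regularization for sparse optimization: consistency and global convergence. arXiv:2603.02682, 2026.

[7] P. Li, W. Chen. Signal recovery under cumulative coherence. Journal of Computational and Applied Mathematics, 2019, 346:399-417.

[8] H. Tran, C. Webster. A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations. arXiv:1710.07348, 2017.

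[9] J.A. Tropp. Just relax: convex programming methods for identifying sparse signals in noise. IEEE Transactions on Information Theory, 2006, 52(3):1030-1051.

[10] Y. Xie, K. Liang, M. Zhang, S. Xie. New upper bounds of cumulative coherence for $\ell_{1-2}$-minimization in compressed sensing. Preprint, 2022.

[11] P. Yin, Y. Lou, Q. He, J. Xin. Minimization of $\ell_{1-2}$ for compressed sensing. SIAM Journal on Scientific Computing, 2015, 37(1):A536-A563.

[12] C.-H. Zhang, J. Huang. The sparsity and bias of the Lasso selection in high-dimensional linear regression. Annals of Statistics, 2008, 36(4):1567-1594.
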